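# Each Layer Squares the Horizon: The Depth of State Tracking in Delta-Rule Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

At fixed precision, no stack of affine recurrences robustly tracks a nondefinite automaton at every length. This leaves open how large a stack must be to track a given automaton up to a given length $L$. We settle this question, to leading order, for the delta-rule family, including Gated DeltaNet and Kimi Delta Attention with their usual nonnegative spectrum. At logarithmic precision and width $d=L^{o(1)}$, solvable automata need bounded depth, while for every nonsolvable automaton
$$(1+o(1))\log_2\frac{\log L}{\log d}$$
layers are necessary and sufficient. The lower bound uses no complexity-theoretic conjecture. It allows arbitrary maps between layers and arbitrary positional information, and it holds on average: below this depth, accuracy on $A_5$ is at chance under random inputs and random noise. Negative eigenvalues leave the answer unchanged if they stay away from $-1$. More generally, every semialgebraic family of nonexpansive transitions that the gates may orient freely has a *dissipation exponent* $\alpha\ge2$. The same law holds with $\log_\alpha$ in place of $\log_2$, and bounded depth suffices for a nonsolvable automaton exactly when $\alpha=\infty$.

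## 1 Introduction

*State tracking* asks a sequence model to report the state that an automaton reaches on the input read so far. The standard hard instance is the running product of permutations of five objects. It is hard because the group $S_5$ is not solvable (Barrington, 1989; Merrill et al., 2024).

Scalable recurrent networks are mostly affine in their hidden state, and many use the *delta rule*, whose transition is $I-\beta\mathbf k\mathbf k^{\mathsf T}$ for a unit key $\mathbf k$ (Yang et al., 2024, 2025; Kimi Team, 2025). With $\beta=2$ this is a reflection, and a few layers track any finite group (Grazzi et al., 2025; Siems et al., 2025). The usual range, however, is $\beta\in[0,1]$.

The known limitations of that range concern one fixed model at unbounded lengths (Grazzi et al., 2025; Li et al., 2026). In that regime, Brandoit et al. (2026) show that perturbations defeat *every* affine stack, even on a flip-flop. Such results do not distinguish easy targets from hard ones: with $O(\log L)$ bits, a single scalar holds a flip-flop or counts parity for $L$ steps. We therefore ask three quantitative questions. (i) Does logarithmic precision also let a bounded number of delta-rule layers track $S_5$? (ii) If not, how many layers are needed? (iii) Which property of an architecture determines this number?

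Our answers are as follows.

(i) **Bounded depth does not suffice** at subpolynomial width. This holds unconditionally, and even with random inputs and noise (Section 4).

(ii) **Each layer essentially squares the horizon.** With $s$ layers of width $d$, a stack reaches length $d^{\Omega(2^s)}$, which matches the lower bound on depth to leading order (Section 5).

(iii) **A single exponent decides.** If moving a unit vector by $\theta$ must shrink it by about $\theta^\alpha$, each layer raises the horizon to the power $\alpha$ (Sections 3 and 6).

Section 7 discusses the scope of these results. Appendix A reviews related work, and Appendix B contains the proofs.

## 2 Formalization

This section fixes the targets, the networks and the arithmetic. Norms are Euclidean or the induced operator norm, and $\log$ has base $2$ unless indicated.

**Automata.** A finite automaton $(Q,\Sigma,\delta)$ assigns a map $\delta_w:Q\to Q$ to each word $w$. These maps form the transition monoid $M$, whose product we write in reading order, $\delta_u\delta_v=\delta_{uv}$. The automaton is *solvable* if every subgroup of $M$ is solvable. A group is *perfect* if its commutators generate it, as for $A_5$.

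**Stacks.** We constrain the recurrence and leave the rest of the network arbitrary.

**Definition 2.1 (Stack).** A stack of depth $s$, width $d$ and window $W\ge2$ has hidden states $h^\ell_t\in\mathbb R^d$, $1\le\ell\le s$, with
$$h^\ell_t=A^\ell_th^\ell_{t-1}+b^\ell_t+e^\ell_t. \tag{1}$$
Its *$\ell$-configuration* $c^\ell_t$ consists of the input symbols and the hidden states of layers $1,\dots,\ell$ at the last $W$ times up to and including $t$. The *gates* $(A_t^\ell,b_t^\ell)$ are arbitrary Borel functions of $(t,c^{\ell-1}_t)$. We require $\|A_t^\ell\|,\|b_t^\ell\|,\|h_0^\ell\|\le1$. The vectors $e_t^\ell$ are perturbations.

This covers MLPs of any size, normalizations, residual connections, positional encodings and short convolutions. The width counts every recurrent coordinate of a layer. The bounds on $b^\ell_t$ and $h^\ell_0$ fix the unit of length.

**Precision.** We use the perturbation model of Brandoit et al. (2026), restricted to a finite horizon.

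**Definition 2.2 (Tracking up to length $L$).** A stack tracks the automaton up to length $L$ at level $\eta$ if there are an initial hidden state for each $q\in Q$ and a readout $\pi$ such that
$$\pi(t,c_t^s)=\delta_{x_1\cdots x_t}(q)$$
for every $q$, every word of length $t\le L$, and all perturbations of norm at most $\eta$. We call $p=\log(1/\eta)$ the *precision*.

Logarithmic precision means $\eta=L^{-\sigma}$ for a fixed $\sigma>1$. The stack may depend on $L$.

## 3 One exponent measures the cost of moving a hidden state

The delta rule applies a scalar $1-\beta$ along a direction chosen by the gates. We replace this scalar by a family of matrices.

**Definition 3.1 (Architecture).** An architecture is a compact semialgebraic set $\mathcal A$ of real $r\times r$ matrices of norm at most one, containing a matrix other than $I$. In an *$\mathcal A$-stack*, each layer is a direct sum of heads. The transition of a head is $0$, $I$, or $U(A\oplus I)U^{\mathsf T}$ with $A\in\mathcal A$ and $U$ orthogonal.

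Here *semialgebraic* means described by finitely many polynomial inequalities. The delta rule with resets is $\mathcal A=[0,1]$, and allowing reflections gives $\mathcal A=[-1,1]$.

Let $\theta_0=\max_{A\in\mathcal A}\|A-I\|$. For $0<\theta\le\theta_0$, the least loss incurred by a displacement of at least $\theta$ is
$$\lambda(\theta)=\min\bigl\{1-\|Tv\|^2:\ T=A\oplus1,\ A\in\mathcal A,\ \|v\|=1,\ \|Tv-v\|\ge\theta\bigr\}.$$

**Definition 3.2 (Dissipative matrix).** For $\alpha\ge2$ and $\kappa\ge1$, a matrix $T$ is *$(\alpha,\kappa)$-dissipative* if
$$\|Tv-v\|^\alpha\le\kappa\bigl(\|v\|^2-\|Tv\|^2\bigr)\qquad\text{whenever }\|v\|\le1. \tag{2}$$

**Proposition 3.3 (The dissipation exponent).** *Exactly one of the following holds for an architecture.*

1. *$\lambda(\theta)=0$ for some $\theta>0$. We then set $\alpha=\infty$.*
2. *$\lambda(\theta)=\Theta(\theta^\alpha)$ for a rational $\alpha\ge2$. All layer transitions of $\mathcal A$-stacks are then $(\alpha,\kappa)$-dissipative, with $\kappa$ independent of the width.*

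A symmetric matrix with spectrum in $[-1+\gamma,1]$, where $0<\gamma\le1$, is $(2,2/\gamma)$-dissipative, since $(1-a)^2\le(2/\gamma)(1-a^2)$ on that interval. Hence the usual delta rule has $\alpha=2$. Reflections give $\alpha=\infty$. Every rational $\alpha\ge2$ occurs, for the planar rotations by $\arctan t$ scaled by $1-t^\alpha$, $0\le t\le1$.

## 4 Nonsolvable tracking requires a depth that grows with the length

The lower bound uses only inequality (2), so the transitions need not come from a fixed architecture.

**Theorem 4.1 (Dissipative stacks fall to chance).** *Let $G$ be a nontrivial finite perfect group, let each $g\in G$ be spelled by a word $w_g$ of a common length $\nu\ge1$, and let $2\le\alpha<\infty$. There is a constant $C=C(G,\alpha,\nu)$ with the following property.*

*Take a stack of depth $s$, width $d$ and window $W$ with $(\alpha,\kappa)$-dissipative transitions, and fix its initial hidden state. Let $\eta=2^{-p}$, $L\le2^p$ and $m=\max\{2,d,W,\kappa,p\}$, and suppose*
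$$\log L\ \ge\ C\,\alpha^s\,\log m\;\log\Bigl(2+\frac p{\log m}\Bigr). \tag{3}$$
*Feed the stack $w_{g_1}\cdots w_{g_N}$, where $N=\lfloor L/\nu\rfloor$ and the $g_i$ are independent and uniform. Draw the perturbations independently and uniformly from the ball of radius $\eta$.*

*Then the $|G|$ conditional laws of the final configuration, given the product $g_1\cdots g_N$, can be coupled so that all outcomes coincide with probability at least $1-\eta$. In particular, every readout returns the product with probability at most $1/|G|+\eta$.*

The usual $A_5$ benchmark is the case $\Sigma=G=A_5$, $\nu=1$. Every nonsolvable automaton contains an instance of the theorem.

**Corollary 4.2 (Depth lower bound).** *If such a stack tracks a nonsolvable automaton up to length $L\le2^p$ at precision $p$, then*
$$s\ \ge\ \log_\alpha\frac{\log L}{\log m}-\log_\alpha\log\Bigl(2+\frac p{\log m}\Bigr)-O(1),$$
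*where the constant depends only on the automaton and on $\alpha$.*

**Why the layers lose the product.** The proof eliminates one layer at a time. Suppose that a block of $B$ symbols can be filled in $|G|$ ways, one for each product, that leave the first $\ell$ layers in the same configuration. Layer $\ell+1$ then sees each filling as a single affine map. We merge its trajectories in three stages.

1. Among about $B^{\alpha-1}$ consecutive blocks, dissipation provides one whose filling barely affects the composite matrix.
2. Once the matrices of all fillings are close, their effect is additive to first order. A sum reveals almost nothing about a product in a perfect group. We can therefore cancel the first-order term while keeping every product available, which squares the discrepancy.
3. After repeated squaring, the same argument aligns the offsets, and one perturbation closes the remaining gap.

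Apart from factors depending on $m$, the new block has length $B^\alpha$.

The perturbations are needed only at a very small scale. The bound therefore transfers to networks that are evaluated exactly.

**Corollary 4.3 (Exact arithmetic).** *Suppose that an unperturbed stack with $(\alpha,\kappa)$-dissipative transitions tracks a nonsolvable automaton up to length $L$, by taking the largest of $|Q|$ scores with margin at least $1/\Lambda$. Suppose that its gates and scores are $\Lambda$-Lipschitz in the hidden states. If $d,W,\kappa$ and $\log\Lambda$ are at most polylogarithmic in $L$, then $s\ge(1-o(1))\log_\alpha\log L$.*

## 5 Each layer raises the horizon to the power $\alpha$

Projecting a vector successively onto $B$ slowly turning lines rotates it through a right angle and loses only $O(1/B)$ of its length. This is the mechanism of the quantum Zeno effect. A delta-rule head can therefore apply a permutation almost losslessly, provided the permutation stays available for $B$ steps.

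Lower layers can provide that time. If they hold the product of the previous block of $B$ symbols, the head applies it during the current block. The head survives $\Omega(B)$ such blocks, so it computes the product of $\Omega(B^2)$ symbols. It then holds this product for the next layer, which may move still more slowly.

**Theorem 5.1 (Matching construction).** *For every architecture $\mathcal A$ with exponent $\alpha$ and every automaton, there is a constant $C$ with the following property. Whenever $C\le d\le L$ and $\eta\le1/(CL)$, some $\mathcal A$-stack of width $d$ and window $2$ tracks the automaton up to length $L$ at level $\eta$, with depth*

1. *at most $C$, if the automaton is solvable or $\alpha=\infty$;*
2. *at most $\log_\alpha(\log L/\log d)+C$ otherwise.*

Part 1 adapts known constructions (Appendix A). In part 2 the automaton affects only the additive constant, because the components of its Krohn–Rhodes decomposition share layers.

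## 6 The exponent and solvability determine the depth

The two bounds meet.

**Theorem 6.1 (The depth law).** *Fix an architecture $\mathcal A$ with exponent $\alpha$, an automaton, and $\sigma>1$. Let $d=L^{o(1)}$ be at least a sufficiently large constant, and let $2\le W\le d$. The least depth of an $\mathcal A$-stack of width $d$ and window $W$ that tracks the automaton up to length $L$ at level $L^{-\sigma}$ is*
$$
s(L)=\begin{cases}
O(1)&\text{if the automaton is solvable or }\alpha=\infty,\\[6pt]
(1+o(1))\log_\alpha\dfrac{\log L}{\log d}&\text{otherwise.}
\end{cases}
$$

**Corollary 6.2 (The delta-rule family).** *Consider heads with the transitions of Gated DeltaNet, Kimi Delta Attention, or gated DeltaProduct with a bounded number of factors. Let decays range over $[0,1]$ and step sizes over $[0,2-\gamma]$, with $0<\gamma\le1$ fixed. In the regime of Theorem 6.1, every nonsolvable automaton has*
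$$s(L)=(1+o(1))\log_2\frac{\log L}{\log d}.$$
*If $\gamma$ may depend on $L$, bounded depth requires $\gamma\le L^{-\Omega(1)}$.*

## 7 Discussion

Once precision may grow logarithmically, the dividing line for delta-rule networks is solvability. Their transitions do not commute, but every movement of the hidden state costs some signal. Depth compensates by allowing slower movements, and the number of layers needed is unbounded but only doubly logarithmic. For comparison, the restoring recurrence of Brandoit et al. (2026) needs one layer at constant precision.

This limitation cannot come from a containment in $\mathsf{TC}^0$, unless $\mathsf{TC}^0=\mathsf{NC}^1$. Follow each of $N$ letters of $A_5$ by $CN$ blanks. One layer can hold the current letter while a second applies it slowly (Lemma B.2). Two delta-rule layers thus solve this padded, $\mathsf{NC}^1$-complete problem at logarithmic precision.

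The results have limits. Errors are absolute, so $p$ includes the dynamic range, and networks that depend on a particular rounding rule are outside the model. Global attention and expansive transitions are not covered. The construction concerns expressivity and says nothing about training. The lower bound is asymptotic, and its constants are too large to constrain present context lengths. Finally, the two bounds differ by an additive $O(\log s)$ layers, and we do not know the second-order term.

## Appendix A. Related work

This appendix compares the results with three lines of work and then records the origin of the techniques.

**Fixed models at unbounded lengths.** Grazzi et al. (2025) exclude parity at finite precision for transitions with nonnegative eigenvalues. Shakerinava et al. (2026) characterize the groups tracked by diagonal stacks at finite precision. Rochau (2026) treats bounded continuous stacks with prescribed block sizes. Chung et al. (2026) and Brandoit et al. (2026) analyze error propagation, and the latter bound the horizon of a single contracting or isometric layer.

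The closest work is that of Li et al. (2026), who also exploit dissipation. They show that bounded stacks of strictly stable convex gradient updates, with a fixed separated code, encode only aperiodic automata. Under Lipschitz hypotheses, they also bound the output variation of $s$ layers on $n$ copies of a letter by $O(n^{1-2^{-s}})$. Their obstruction applies already to parity, and so does not survive logarithmic precision.

**Circuit complexity.** Merrill et al. (2024) place diagonal state space models in $\mathsf{TC}^0$ at logarithmic precision. This excludes nonsolvable groups if $\mathsf{TC}^0\ne\mathsf{NC}^1$. Merrill et al. (2026) show that delta-rule models with extended step sizes express $\mathsf{PNC}^1$-complete problems. Petty et al. (2026) give a finer hierarchy, in which the datatype affects what nonnegative eigenvalues can achieve.

**Constructions.** Bounded depth for solvable automata and logarithmic depth for all automata go back to Liu et al. (2023), for transformers. Heo et al. (2026) give a logarithmic-depth construction for state space models. Buffering a block and applying its product during the next block is due to Peng et al. (2025), and is used with exact reflections by Siems et al. (2025, 2026). Our case $\alpha=\infty$ is a version of that construction.

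**Origin of the techniques.** Steering a vector by projections is classical in quantum mechanics (Misra and Sudarshan, 1977; Aharonov and Vardi, 1980). Inequality (2) with $\alpha=2$, and its stability under products, are standard for projections and averaged operators (Halperin, 1962). Lemma B.5 uses the Fourier method of Diaconis and Shahshahani (1981). The repeated improvement in Proposition B.6 resembles the Solovay–Kitaev algorithm (Dawson and Nielsen, 2006), although we can neither invert nor repeat a transition. Chen et al. (2024) build indistinguishable inputs layer by layer in a lower bound for transformers on function composition.

**What is new here.** To our knowledge, Theorem 4.1 is the first lower bound on tracking a fixed automaton by multilayer delta-rule networks whose parameters, width and precision may all depend on the length. The doubly logarithmic construction and the classification by $\alpha$ also appear to be new.

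## Appendix B. Proofs of theorems and lemmas

### B.1 The dissipation exponent

**Lemma B.1 (Closure properties).** *Orthogonal conjugates and direct sums of $(\alpha,\kappa)$-dissipative matrices are $(\alpha,\kappa)$-dissipative. A product of $B$ of them is $(\alpha,\kappa B^{\alpha-1})$-dissipative.*

*Proof.* Conjugation is immediate. Since $\alpha\ge2$, inequality (2) is equivalent to its restriction to unit vectors, and hence to the homogeneous inequality
$$\|Tv-v\|^2\le\kappa^{2/\alpha}\bigl(\|v\|^2\bigr)^{1-2/\alpha}\bigl(\|v\|^2-\|Tv\|^2\bigr)^{2/\alpha}.$$
Summing this over the blocks and applying Hölder's inequality handles direct sums.

For a product, let $\|v_0\|\le1$ and $v_i=T_iv_{i-1}$. By (2) the norms do not increase, and
$$\|v_B-v_0\|^\alpha\le B^{\alpha-1}\sum_i\|v_i-v_{i-1}\|^\alpha\le\kappa B^{\alpha-1}\bigl(\|v_0\|^2-\|v_B\|^2\bigr).\qquad\blacksquare$$

*Proof of Proposition 3.3.* The function $\lambda$ is nondecreasing, and it is semialgebraic by the Tarski–Seidenberg theorem. A positive semialgebraic function of one variable equals $(c+o(1))\theta^\alpha$ as $\theta\downarrow0$, for some $c>0$ and rational $\alpha$ (Bochnak et al., 1998). So if case 1 fails, $\lambda(\theta)=\Theta(\theta^\alpha)$ on $(0,\theta_0]$.

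Choose $A\in\mathcal A$ and a unit vector $v_0$ with $\|Av_0-v_0\|=\theta_0$. With $t=\theta/\theta_0$, the test vector $(tv_0,\sqrt{1-t^2})$ gives $\lambda(\theta)\le t^2$. Hence $\alpha\ge2$.

Finally, take $\kappa\ge1$ with $\lambda(\theta)\ge\theta^\alpha/\kappa$. Then every $A\in\mathcal A$ satisfies (2), as do $0$ and $I$. Lemma B.1 extends this to layers. ∎

### B.2 The construction

Write $\mathbf 1_z$ for a standard basis vector.

**Lemma B.2 (Slow permutation).** *For every architecture and every $n$, there is $C_1\ge1$ with the following property. For every integer $B\ge C_1$ and permutation $\varphi$ of $\{1,\dots,n\}$, there are head transitions $T_1,\dots,T_B$ on $\mathbb R^{n+1+r}$ and orthonormal families $(y_\tau(z))_{z\le n}$, $0\le\tau\le B$, such that*
$$y_0(z)=\mathbf 1_z,\qquad y_B(z)=\mathbf 1_{\varphi(z)},\qquad\|T_\tau y_{\tau-1}(z)-y_\tau(z)\|\le C_1B^{-\alpha}.$$
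*For $\alpha=\infty$ the last quantity is zero.*

*Proof.* Regard the first $n+1$ coordinates as slots, one of them empty, and the other $r$ as scratch space. Treating its cycles in turn, we can perform $\varphi$ by at most $2n$ *moves*, each carrying one vector into the empty slot.

A move takes place in the space $V$ spanned by its two slots and the scratch space, so $\dim V=r+2\ge3$. Its transitions act as the identity on $V^\perp$, which contains the other vectors. Orthonormality is therefore preserved.

Suppose that $T=A\oplus1$ and a unit vector $v$ are such that $Tv\ne0$ makes an angle $\psi\in(0,\pi)$ with $v$. For any unit vectors $y,y'\in V$ at angle $\psi$, an orthogonal conjugate of $A\oplus I$ on $V$ sends $y$ to $\|Tv\|y'$. The error of this step is $1-\|Tv\|$.

Put $\psi'=\min(\psi,\pi-\psi)$. In dimension at least three, two steps of angle $\psi$ connect any two unit vectors at angle at most $2\psi'$. Dividing a quarter circle into equal arcs, we complete a move in $2\lceil\pi/(4\psi')\rceil$ steps.

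*Finite $\alpha$.* Take a minimizer $(T,v)$ for $\lambda(\theta)$ with $\theta=4\pi n/B$. For large $B$ we have $\lambda(\theta)<\lambda(\min(1,\theta_0))$. Thus $\|Tv-v\|<1$, which gives $Tv\ne0$ and $\psi<\pi/2$. Moreover
$$\theta\le\|Tv-v\|\le\lambda(\theta)+\psi,$$
so $\psi\ge\theta/2$ for large $B$. All moves together take at most $2n(\pi/\theta+2)\le B$ steps, each with error at most $\lambda(\theta)=O(B^{-\alpha})$. Pad with identities.

*Infinite $\alpha$.* Fix $T$ and a unit vector $v$ with $\|Tv\|=1$ and $Tv\ne v$. If $\psi<\pi$, each move takes boundedly many exact steps. If $Tv=-v$, then $v$ is orthogonal to the last basis vector, which $T$ fixes. Let $y,y'$ be the basis vectors of the two slots. Some conjugate negates $y-y'$ and fixes $y+y'$, and so performs the move in one step. ∎

*Proof of Theorem 5.1.* A *cascade* is an automaton on $Q_1\times\dots\times Q_k$ in which each symbol acts on coordinate $i$ by a map determined by the symbol and the old coordinates $1,\dots,i-1$. The Krohn–Rhodes theorem (1965) states that every automaton is a homomorphic image of a subautomaton of a cascade whose coordinates are each of one of two kinds:

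- all the maps on the coordinate are identities or constants;
- the coordinate is a simple group that is a quotient of a subgroup of $M$, and the maps are translations.

It suffices to track this cascade, which we now take as the automaton. Each element of its transition monoid also acts on coordinate $i$ by a permutation or a constant, determined by the earlier coordinates.

A head *holds* by using transition $I$ and offset $0$. It is *overwritten* by using transition $0$. Below, each layer has offsets and initial state of bounded norm. Rescaling to meet Definition 2.1 only multiplies $\eta$ by a constant.

**Solvable automata.** Here all the groups are cyclic. Use one layer with one scalar head per coordinate. A coordinate of the first kind is held or overwritten. For $\mathbb Z_n$, translation by $a\in\{0,\dots,n-1\}$ adds $a/n$ to the head, and we decode by rounding $nh$ and reducing modulo $n$. The accumulated error is $O(L\eta)$, so decoding is correct for large $C$.

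**A hierarchy of registers.** For the remaining cases, let $C_1$ be valid in Lemma B.2 for all sizes $|Q_i|$, and put $B_0=\lfloor d/4\rfloor$. For finite $\alpha$ set
$$B_j=B_{j-1}\bigl\lfloor B_{j-1}^{\alpha-1}/(6C_1)\bigr\rfloor .$$
With $c=(12C_1)^{-1/(\alpha-1)}$ and $d$ large, we have $cB_0\ge\sqrt d$ and $cB_j\ge(cB_{j-1})^\alpha$. Hence $B_J>L$ for
$$J=\lceil\log_\alpha(\log L/\log d)\rceil+2.$$
For $\alpha=\infty$, take $J=1$ and let $B_1>L$ be a multiple of $B_0$.

We define registers with values in the transition monoid, all initially the identity. The register $a_0$ is the product of the symbols since the last multiple of $B_0$. The register $u_1$ is the product of the last completed block of length $B_0$. For $1\le j\le J$, at every time $t$ divisible by $B_{j-1}$, form the product $a_ju_j$ of the values at time $t-1$.

- If $B_j\nmid t$, this product becomes $a_j$.
- If $B_j\mid t$, it becomes $u_{j+1}$, and $a_j$ returns to the identity.

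These updates only regroup adjacent factors. So for all $t\le L$,
$$\delta_{x_1\cdots x_t}=a_Ju_J\,a_{J-1}u_{J-1}\cdots a_1u_1\,a_0. \tag{4}$$

**Storing the registers.** Layer 1 stores the initial state in one scalar head. It stores the last $2B_0$ symbols in scalar heads that are overwritten in rotation. Together with $t$, these determine $a_0$ and $u_1$.

For each $1\le j\le J$, $i\le k$ and $q\in Q$, place two heads labeled $(j,i,q)$ in layer $j+i$. The *active* one represents the $i$-th coordinate of $a_j(q)$. The *idle* one holds the basis vector of the $i$-th coordinate of $u_{j+1}(q)$. The depth is $J+k$, and each layer above the first uses boundedly many coordinates.

Consider a block of $B_{j-1}$ steps between consecutive multiples of $B_{j-1}$. The registers $a_j,u_j$ do not change before its last step. During the block, the active head must apply the map $\varphi$ by which $u_j$ acts on coordinate $i$ when the earlier coordinates are those of $a_j(q)$. If $\varphi$ is a permutation, the head runs the transitions of Lemma B.2. If $\varphi$ is constant, the head holds and is overwritten at the last step.

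At each multiple of $B_j$, the active head has just computed its part of the new $u_{j+1}$ and becomes idle. In the same step, the other head is overwritten with $\mathbf 1_{q_i}$ and becomes active.

The map $\varphi$ is determined by the heads $(j,i',q)$ with $i'<i$, together with the idle heads $(j-1,i,q')$ for $q'\in Q$, or layer 1 if $j=1$. All of these lie below layer $j+i$. The gates can therefore read them at time $t-1$.

**Correctness.** We show by induction on time that each head is within $1/3$ of its intended unit vector. If this holds at time $t-1$, the registers can be decoded from the bottom layer upwards. Indeed, the time and the lower layers determine $\varphi$, hence the orthonormal family in use, and the nearest member of this family gives the represented value. The gates at time $t$ are then the intended ones.

Transitions are nonexpansive, so errors at most add. Between overwrites, a head makes at most $B_j$ steps from Lemma B.2. These contribute at most $B_jC_1B_{j-1}^{-\alpha}\le1/6$, or nothing if $\alpha=\infty$. The perturbations contribute $O(L\eta)$. For large $C$ this is at most $1/6$, and small enough to decode layer 1. This closes the induction.

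The readout evaluates (4) on the stored initial state. ∎

### B.3 Merging trajectories in one layer

Fix a nontrivial finite perfect group $G$ with identity $1$. A *coupling of length $k$* is a random family $(X^g)_{g\in G}$ of words in $G^k$ such that each $X^g$ is uniform among the words with product $g$.

Given matrices or affine maps $T_i^g$, we write $T^x=T_k^{x_k}\cdots T_1^{x_1}$. The *spread* of a family $(Y^g)$ of matrices or vectors is $\max_g\|Y^g-Y^1\|$.

We use the following standard fact. If the pointwise minimum of finitely many probability densities has mass $a$, then variables with these densities can be coupled to coincide with probability at least $a$. All couplings below are built from explicit densities and finite choices, so they depend measurably on their data.

**Lemma B.3 (Gluing).** *Draw families $Z_i=(Z_i^g)_g$, $i\le k$, in turn, so that $Z_i^g$ has a fixed law $\mu_i^g$ given the earlier families. Let $E$ be independent of all of them. Suppose that, conditionally on $(Z_1,\dots,Z_k,E)$, the family $(X^g)$ is a coupling of length $k$.*

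*Then $(Z_1^{X_1^g},\dots,Z_k^{X_k^g})$ is independent of $E$, and its law is the average of $\bigotimes_i\mu_i^{x_i}$ over the words $x$ with product $g$. In particular, if the $Z_i$ are couplings of length $B$, these concatenations form a coupling of length $kB$.*

*Proof.* The conditional law of $X^g$ is fixed, so $X^g$ is independent of $(Z_1,\dots,Z_k,E)$. For each fixed $x$, the chain rule shows that $(Z_i^{x_i})_i$ has law $\bigotimes_i\mu_i^{x_i}$, independently of $E$. Averaging over $x$ proves the first claim.

For the second, take a uniform word with product $g$. Its block products form a uniform word with product $g$. Given these products, the blocks are independent and uniform subject to them. ∎

The next lemma is the only one that uses the decrease of the norm in (2).

**Lemma B.4 (Dissipation gives a small spread).** *Let $T_i^g$, $i\le k_0$, be $(\alpha,\kappa')$-dissipative $d\times d$ matrices, and let $0<\zeta,\varepsilon<1$. Suppose*
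$$k_0\ge8|G|\bigl(H+\ln(1/\varepsilon)\bigr),\qquad H=d\kappa'\bigl(2\sqrt d/\zeta\bigr)^\alpha.$$
*Then there is a coupling of length $k_0$ for which $(T^{X^g})$ has spread at most $\zeta$ with probability at least $1-\varepsilon$.*

*Proof.* Draw $X$ uniformly from $G^{k_0}$, and let $P_i=T_i^{X_i}\cdots T_1^{X_1}$, with $P_0=I$. Call position $i$ *quiet* if
$$\|T_i^xP_{i-1}-P_{i-1}\|\le\zeta/2\qquad\text{for all }x\in G.$$

If $i$ is not quiet, some letter $x$ moves some column of $P_{i-1}$ by more than $\zeta/(2\sqrt d)$. Mark the first such letter in a fixed ordering of $G$. At a quiet position, mark the letter $1$. The marked letter depends only on $X_1,\dots,X_{i-1}$. So the number of positions at which it is drawn is binomial with mean $k_0/|G|$.

The columns of each $P_i$ have norm at most one, and their norms never increase. By (2), drawing the marked letter at a position that is not quiet lowers the squared Frobenius norm by at least $d/H$. This squared norm starts at $d$. If no position is quiet, the binomial variable is therefore at most $H$, which is below half its mean. By Chernoff's bound this has probability at most $\exp(-k_0/(8|G|))\le\varepsilon$.

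Let $i$ be the first quiet position, or $k_0$ if there is none. Obtain $X^g$ from $X$ by replacing letter $i$ with the unique letter that makes the product $g$. This replacement does not change $i$. Hence $X\mapsto X^g$ is exactly $|G|$-to-one onto the words with product $g$, and $(X^g)$ is a coupling.

If $i$ is quiet, the prefix matrices of the words $X^g$ after position $i$ differ by at most $\zeta$. Their remaining factors are common and nonexpansive. ∎

The next lemma is the only one that uses perfectness.

**Lemma B.5 (Sums do not reveal the product).** *There is $\chi=\chi(G)<1$ with the following property. Let $f_1,\dots,f_k:G\to[-R,R]^D$ and $0<\tau\le R$. There is a coupling of length $k$ such that, with probability at least*
$$1-|G|\,(5kR/\tau)^D\chi^k,$$
*the sums $\sum_if_i(X_i^g)$, $g\in G$, differ from one another by at most $k\tau$ in every coordinate.*

*Proof.* Let $\chi$ be the maximum of $\|\mathbb E_x\,z(x)\rho(x)\|$ over the nontrivial irreducible unitary representations $\rho$ of $G$ and the functions $z:G\to\mathbb C$ of modulus one. The maximum exists by compactness.

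Suppose $\chi=1$. By strict convexity, there is a unit vector $v$ for which all the vectors $z(x)\rho(x)v$ are equal. The line $\mathbb Cv$ is then invariant, so $\rho$ is one-dimensional. A perfect group has no nontrivial representation of dimension one. Thus $\chi<1$.

Put $F_i=\lfloor f_i/\tau\rfloor$ coordinatewise. For uniform $X\in G^k$, let $S=\sum_iF_i(X_i)$ and $\Pi=X_1\cdots X_k$. The sum $S$ takes at most $(5kR/\tau)^D$ values. For nontrivial irreducible $\rho$, independence gives
$$\mathbb E\bigl[\mathbb I[S=y]\,\rho(\Pi)\bigr]=\int_{[0,1]^D}e^{-2\pi\mathrm i\,\xi\cdot y}\prod_{i=1}^k\mathbb E_x\bigl[e^{2\pi\mathrm i\,\xi\cdot F_i(x)}\rho(x)\bigr]\,d\xi,$$
so this matrix has norm at most $\chi^k$.

Now use $|G|\,\mathbb I[\Pi=g]=\sum_\rho\dim\rho\cdot\operatorname{tr}(\rho(g)^{-1}\rho(\Pi))$ and $\sum_\rho(\dim\rho)^2=|G|$. Separating the trivial representation gives
$$\bigl|\Pr(S=y\mid\Pi=g)-\Pr(S=y)\bigr|\le|G|\chi^k .$$
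The pointwise minimum of the conditional laws of $S$ therefore has at least the stated mass. Couple these laws accordingly, and draw each $X^g$ conditionally on its sum and its product. When the rounded sums agree, the original sums differ by at most $k\tau$ in each coordinate. ∎

From now on assume
$$m\ge\max\{m_0,d,p\},\qquad m^{10}\le2^p,\qquad\varepsilon=2^{-4p}, \tag{5}$$
where $m_0=m_0(G)$ is sufficiently large.

**Proposition B.6 (Merging to full precision).** *For every $\kappa'\ge1$ there is a positive integer*
$$K\le\kappa'\,m^{O(\log(2+p/\log m))},$$
*with the implied constant depending only on $G$ and $\alpha$, for which the following holds. Let $\Phi_i^g(h)=T_i^gh+b_i^g$, $i\le K$, be affine maps of $\mathbb R^d$ with $(\alpha,\kappa')$-dissipative linear parts. Let $h$ satisfy*
$$\|h\|+\sum_i\max_g\|b_i^g\|\le2^{2p}.$$
*Then there is a coupling of length $K$ for which $(\Phi^{X^g}(h))$ has spread at most $2^{-6p}$ with probability at least $1-K\varepsilon$.*

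*Proof.* Put $k=m^4$. We will use Lemma B.5 only with $D\le m^2$ and $R/\tau\le2^{9p}$. Its failure probability is then at most $|G|\,2^{16m^3}\chi^{m^4}$, which is at most $\varepsilon$ for large $m_0$.

Set
$$\zeta_j=\frac{m^{-2^j}}{2k^2},\qquad J=\Bigl\lceil\log\frac{8p}{\log m}\Bigr\rceil .$$
Then $\zeta_{j+1}=2k^2\zeta_j^2$ and $\zeta_J\le2^{-8p}/(2k^2)$. Let $k_0\le\kappa'm^{O(1)}$ be the least integer allowed by Lemma B.4 for $\zeta_0$ and $\varepsilon$. The integer $K=k_0k^{J+1}$ has the required size.

We group the $K$ positions into a tree and draw a coupling at each node, conditionally on everything drawn before. Lemma B.3 glues these into a coupling of length $K$. If some lower node has failed, we use an arbitrary coupling.

**Bottom level.** Apply Lemma B.4 to each of the $k^{J+1}$ consecutive groups of $k_0$ positions. Each group yields a family of composite affine maps, indexed by $G$, whose linear parts have spread at most $\zeta_0$.

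**Squaring the spread.** Let $j<J$, and take $k$ consecutive families whose linear parts have spread at most $\zeta=\zeta_j$. Call these linear parts $T_i^g$ again, write $T_i=T_i^1$, and define
$$f_i(g)=T_k\cdots T_{i+1}\,(T_i^g-T_i)\,T_{i-1}\cdots T_1 .$$
Each entry of $f_i(g)$ is at most $\zeta$ in absolute value. Telescoping gives
$$T^x-T_k\cdots T_1=\sum_iT_k\cdots T_{i+1}\,(T_i^{x_i}-T_i)\,T_{i-1}^{x_{i-1}}\cdots T_1^{x_1}.$$
All factors $T_i^g$ have norm at most one, so the $i$-th summand is within $(i-1)\zeta^2$ of $f_i(x_i)$. Hence
$$\Bigl\|T^x-T_k\cdots T_1-\sum_if_i(x_i)\Bigr\|\le\tfrac12k^2\zeta^2 .$$

Apply Lemma B.5 with $D=d^2$, $R=\zeta$ and $\tau=\zeta^2/d$. Since $j<J$, we have $R/\tau=d/\zeta\le2m^92^{8p}\le2^{9p}$. On success, the sums differ by at most $dk\tau=k\zeta^2$ in operator norm. The new composites then have spread at most
$$(k+k^2)\zeta^2\le\zeta_{j+1}.$$

**Aligning the offsets.** After $J$ such levels, $k$ families $(T_i^g,b_i^g)$ remain, and their linear parts have spread at most $\zeta_J$. Put $R=2^{2p}$. These offsets, and all intermediate images of $h$, have norm at most $R$. Replacing the linear part of each $\Phi_i^{x_i}$ by $T_i=T_i^1$ therefore gives
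$$\Bigl\|\Phi^x(h)-T_k\cdots T_1h-\sum_iT_k\cdots T_{i+1}b_i^{x_i}\Bigr\|\le k\zeta_JR .$$
Apply Lemma B.5 to the last sum, with $D=d$ and $\tau=2^{-7p}$. On success, the endpoints have spread at most
$$2k\zeta_JR+\sqrt d\,k\tau\le2^{-6p}/k+m^52^{-7p}\le2^{-6p}.$$

The tree has at most $2k^{J+1}\le K$ nodes. Given success below it, each node fails with probability at most $\varepsilon$. A union bound finishes the proof. ∎

### B.4 Merging trajectories through the stack

*Proof of Theorem 4.1.* Replacing $m$ by $\max(m,m_0)$ increases the right side of (3) by at most a constant factor. For large $C$ we may therefore assume (5) and $s\le L$.

We measure blocks in group letters, each lasting $\nu$ time steps. Put
$$B_0=1+W,\qquad B_{\ell+1}=K_\ell B_\ell+W,$$
where $K_\ell$ is given by Proposition B.6 for $\kappa'=\kappa(\nu B_\ell)^{\alpha-1}$. There is $\Gamma=O(\log m\,\log(2+p/\log m))$ such that
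$$\log B_0\le\Gamma,\qquad\log B_{\ell+1}\le\alpha\log B_\ell+\Gamma.$$
Hence $\log B_s\le2\alpha^s\Gamma$, and (3) gives $\nu B_s\le L$ for large $C$.

Every run satisfies $\|h_t^\ell\|\le1+2t$, and we consider only configurations obeying this bound. A *filling* of a block for $\ell$ layers consists of its group letters and the perturbations of layers $1,\dots,\ell$ during the block. A random family of fillings $(Z^g)$ is *correct* if, in each $Z^g$, the letters are uniform subject to having product $g$, and the perturbations are uniform and independent of each other and of the letters.

Correctness survives the following operation. Append a common independent uniform filling to all members, and relabel each member by its new product. Indeed, given an appended part with product $a$, the member now labeled $g$ begins with $Z^{ga^{-1}}$, which has the required conditional law. The same holds for a common prefix, even if the family is chosen as a function of that prefix.

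**Claim.** *Let $t$ be a multiple of $\nu$ with $t+\nu B_\ell\le L$, and fix an $\ell$-configuration at time $t$. There is a correct family of fillings of the next $B_\ell$ letters for $\ell$ layers such that, with probability at least $1-2\ell B_\ell\varepsilon$, all $|G|$ runs end in the same $\ell$-configuration.*

For $\ell=0$, start from the one-letter words $g$ and append $W$ common letters.

Assume the claim for $\ell$, and write $K=K_\ell$. Fix an $(\ell+1)$-configuration at time $t$. Let $c_0$ be its $\ell$-configuration, and let $h$ be the current hidden state of layer $\ell+1$.

*Lower layers.* Draw families $Z_1,\dots,Z_K$ on consecutive blocks of $B_\ell$ letters. The family $Z_i$ is given by the claim at $c_{i-1}$, and $c_i$ is the endpoint of the run from $c_{i-1}$ under $Z_i^1$. Let $\mathcal E$ be the event that, for all $i$ and $g$, the filling $Z_i^g$ leads from $c_{i-1}$ to $c_i$. Then
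$$\Pr(\mathcal E)\ge1-2\ell KB_\ell\varepsilon.$$

*The new layer.* Independently, draw the perturbations $E$ of layer $\ell+1$ at all steps of these blocks except the very last. Let $\Phi_i^g$ be the composite of the updates (1) of layer $\ell+1$ over block $i$, when the lower layers run from $c_{i-1}$ under $Z_i^g$. This composite includes the perturbations $E$ and omits the one not yet drawn.

The gates of layer $\ell+1$ read only the time and the $\ell$-configuration, so $\Phi_i^g$ is affine. By Lemma B.1 its linear part is $(\alpha,\kappa')$-dissipative. Each time step contributes at most $2$ to the norm of its offset, so
$$\|h\|+\sum_i\max_g\|b_i^g\|\le1+2L\le2^{2p}.$$
Conditionally on $(Z_1,\dots,Z_K,E)$, draw the coupling $(X^g)$ of Proposition B.6. Except with probability $K\varepsilon$, the points $y^g=\Phi^{X^g}(h)$ have spread at most $\Delta=2^{-6p}$.

*The last perturbation.* When this happens, the balls of radius $\eta$ around the points $y^g$ all contain the ball of radius $\eta-\Delta$ around $y^1$. Its relative volume is
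$$(1-\Delta/\eta)^d\ge1-d\,2^{-5p}\ge1-\varepsilon .$$
So we can draw last perturbations $e^g$, each uniform given everything so far, such that all $y^g+e^g$ coincide with probability at least $1-\varepsilon$. If the spread is larger than $\Delta$, draw them independently.

*Assembly.* For each $g$, take the concatenation $Z_1^{X_1^g}\cdots Z_K^{X_K^g}$ together with $E$ and $e^g$. By Lemma B.3 this family is correct.

On $\mathcal E$, the lower layers of every run pass through $c_1,\dots,c_K$, and layer $\ell+1$ ends at $y^g+e^g$. If no step has failed, the runs therefore share their $\ell$-configuration and the current hidden state of layer $\ell+1$.

Append $W$ common letters with common perturbations, and relabel. On these letters the runs agree step by step, so they end in the same $(\ell+1)$-configuration. The total failure probability is at most
$$2\ell KB_\ell\varepsilon+K\varepsilon+\varepsilon\le2(\ell+1)B_{\ell+1}\varepsilon .$$
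This proves the claim.

Finally, draw a common prefix of $N-B_s$ letters with its perturbations, apply the claim with $\ell=s$, and relabel. This couples the $|G|$ conditional laws of the final configuration, with failure probability at most $2L^2\varepsilon\le\eta$.

When the final configurations coincide, a readout is right for at most one $g$. The product is uniform, so averaging over $g$ bounds the accuracy by $1/|G|+\eta$. ∎

### B.5 The corollaries and the depth law

*Proof of Corollary 4.2.* The derived series of a nonsolvable subgroup of $M$ ends in a nontrivial perfect group $G$. We first spell its elements by words of equal length.

Let $n=|G|$. If the words $u,v$ act as elements of $G$, then $u^{n-1}v^{n-1}uv$ acts as their commutator. The word $u^nv^n$ has the same length and acts as the identity of $G$. Each $g\in G$ is a product of commutators, so there are words $v_g,v'_g$ of equal length that act as $g$ and as the identity of $G$, respectively. The words
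$$w_g=v_g\prod_{g'\ne g}v'_{g'}$$
then have a common length $\nu$, and $\delta_{w_g}=g$.

Choose $q\in Q$ on which two elements of $G$ differ, and start the stack from the initial hidden state for $q$. If (3) held, Theorem 4.1 would give two admissible runs of the same length with the same final configuration and different target states. So (3) fails, which is the stated bound. ∎

*Proof of Corollary 4.3.* Measure the distance between configurations by the largest distance between corresponding hidden states. We may assume $\Lambda\ge L\ge3$.

Add perturbations of norm at most $\eta$. Let $\Delta_\ell$ be the largest deviation from the unperturbed run in layers $1,\dots,\ell$, so that $\Delta_0=0$. Unperturbed states before the last step have norm at most $L$, and transitions are nonexpansive. Each step thus increases the deviation of layer $\ell$ by at most $(L+1)\Lambda\Delta_{\ell-1}+\eta$. It follows that
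$$\Delta_\ell\le2L^2\Lambda\Delta_{\ell-1}+L\eta,\qquad\text{hence}\qquad\Delta_s\le\Lambda^{4s}\eta .$$

For $\eta=\Lambda^{-4s-3}$, every score changes by less than $1/(2\Lambda)$. The stack therefore tracks the automaton at precision $p=(4s+3)\log\Lambda$. If $s\ge\log\log L$, there is nothing to prove. Otherwise $p$ and $m$ are polylogarithmic in $L$, and Corollary 4.2 gives the claim. ∎

*Proof of Theorem 6.1.* Since $\sigma>1$, Theorem 5.1 gives the upper bounds for large $L$.

For the lower bound, apply Proposition 3.3 and Corollary 4.2 with $p=\sigma\log L$. For large $L$ we have $m=\max\{d,p\}$, and $u=\log L/\log m$ tends to infinity. Hence
$$s\ge\log_\alpha u-\log_\alpha\log(2+\sigma u)-O(1)=(1-o(1))\log_\alpha u .$$
If $d\ge p$, then $u=\log L/\log d$. If $d<p$, then both $\log u$ and $\log(\log L/\log d)$ equal $\log\log L-O(\log\log\log L)$. The lower bound follows in both cases. ∎

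*Proof of Corollary 6.2.* Each listed family contains the head transitions of $\mathcal A=[0,1]$, whose exponent is $2$. Theorem 5.1 gives the upper bound.

Each layer transition is a direct sum, over heads and over the columns of a matrix-valued state, of products of boundedly many symmetric matrices with spectrum in $[-1+\gamma,1]$. By Lemma B.1 it is $(2,\kappa)$-dissipative with $\kappa=O(1/\gamma)$. For fixed $\gamma$, the preceding proof gives the lower bound.

For varying $\gamma$ and bounded depth, Corollary 4.2 forces $u/\log(2+\sigma u)=O(1)$, where $u=\log L/\log m$. Thus $m\ge L^{\Omega(1)}$. Since $d$, $W$ and $p$ are $L^{o(1)}$, this requires $1/\gamma\ge L^{\Omega(1)}$. ∎
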